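# The Sample Complexity of Region Sensing Beyond One Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A region sensor reports a noisy aggregate of the signal on an axis-parallel box. Ma, Garnett, and Schneider (2017) studied the search for $k$ signals of strength $\mu$ among $n$ cells with such a sensor. They showed that in one dimension active designs can be polynomially faster than passive ones, and they left higher dimensions open. We show that higher dimensions obey different laws.

In the plane, we determine the sample complexity of active search up to constants for all $n$, $k$ and $\mu$. The information that a measurement can deliver grows only like the *double* logarithm of the signal-to-noise ratio. This rate is attainable, so bisection is suboptimal by an unbounded factor.

We also determine the passive sample complexity up to logarithms in every dimension. For $d\ge2$, when noise is the bottleneck, passive boxes match unconstrained passive compressive sensing, including its leading constant. The polynomial benefit of adaptivity returns when the boxes have bounded aspect ratio, and we find its exponent.

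## 1 Introduction

In *active search*, an agent looks for a few targets and may choose each measurement after seeing the earlier ones. With *region sensing*, a measurement summarizes one contiguous box, and larger boxes dilute the signal. The motivating example is an aerial robot that trades coverage against fidelity.

Ma, Garnett, and Schneider (2017) introduced this model. In 1d, their algorithm RSI needs $\tilde O(n/\mu^2+k^2)$ measurements, whereas every passive design needs $\Omega(n)$. Without the region constraint, adaptivity improves the noise-limited rate by only a logarithm (Arias-Castro, Candès, and Davenport 2013). Contiguity thus appeared to be what makes adaptivity valuable. The applications, however, are planar, and Ma et al. singled out passive designs with overlapping regions in higher dimensions as a difficult case.

We answer three questions in their Bayesian setting, allowing arbitrary boxes.

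1. **How fast can active search be?** In the plane we give the exact order for all parameters (Theorem 2). Without noise and with $k\ge\sqrt n$, it is $k\log(n/k)/\log\log(n/k)$.
2. **Does contiguity make adaptivity essential?** Not by itself. For $d\ge2$, adaptivity gains only logarithmic factors as soon as $n/\mu^2+k\ge n^{1/d}$. In a wide regime, the box constraint does not cost a passive design even a constant factor (Theorem 3).
3. **What does make it essential?** A small boundary does. If the boxes must be nearly square, planar passive search needs about $n/\mu$ measurements where active search needs $n/\mu^2$ (Theorem 4).

### 1.1 Related Work

The best earlier active bound that we know is $O(\frac n{\mu^2}\log(2k)+k\log\frac nk)$, from the bisection method CASS (Malloy and Nowak 2014). Ghods, Banerjee, and Schneider (2020) developed multi-agent methods for sensing with $d$-dimensional boxes. Davenport et al. (2016) studied adaptivity under other measurement constraints. Kaspi, Shayevitz, and Javidi (2018) and Chiu and Javidi (2021) studied the search for one target under size-dependent noise. Sharp thresholds for unconstrained Gaussian designs appear in Reeves, Xu, and Zadik (2019).

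The closest work on passive boxes is by Berendsohn and Kozma (2020), who treat noiseless Boolean tests and a constant number of worst-case targets. Coin weighing, where arbitrary subsets may be counted, is the classical setting in which one query yields many bits (Erdős and Rényi 1963; Bshouty 2009).

We borrow several ideas. Our anti-concentration lemma adapts the orthogonality method of Roth (1954). Its use of a small rectangle to force shift invariance resembles arguments for local limit theorems (Dolgopyat and Sarig 2023). We encode point sets as in a wavelet tree (Grossi, Gupta, and Vitter 2003). Our lower bound uses a summary for approximate range counting, in the spirit of Wei and Yi (2012). Our passive decoder links fragments of an address, as in coded compressed sensing (Amalladinne, Chamberland, and Narayanan 2020).

## 2 Problem Formulation

The search space is $\{0,\dots,m-1\}^d$, with $m=2^\ell$ and $n=m^d$. The support $S$ is a uniformly random set of $k$ cells, where $1\le k\le n/4$. A *box* $A$ is a product of intervals, and $\gamma_A=|S\cap A|$. Measuring $A$ returns

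$$y=\frac{\mu\,\gamma_A}{\sqrt{|A|}}+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,1),$$

with fresh noise each time. After $T$ measurements with data $D$, a method outputs a set $\hat S$ of $k$ cells. Its risk is $\frac1k\mathbb E|S\setminus\hat S|$.

Fix $0<\epsilon\le1/20$. Let $T^{\rm act}$ and $T^{\rm pas}$ be the least $T$ for which an active, respectively passive, method has risk at most $\epsilon$. Randomization is allowed. Implicit constants depend only on $d$ and $\epsilon$, logarithms are natural unless marked, and

$$L=\log\frac nk,\qquad s=\frac{k\mu^2}{n}.$$

We call $s$ the signal-to-noise ratio (SNR). We use the following conventions and standard facts.

- A *dyadic box of resolution* $(e_1,\dots,e_d)$ is obtained by fixing the first $e_j$ binary digits of each coordinate $j$.
- To *read $A$ with precision $\theta$* is to average $\lceil\theta|A|/\mu^2\rceil$ measurements and rescale. This gives $\gamma_A$ plus centered Gaussian noise of variance at most $1/\theta$.
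- Any estimate $\tilde S$ can be padded or trimmed to $k$ cells so that $|S\setminus\hat S|\le|S\setminus\tilde S|+(|\tilde S|-k)^+\le|S\,\Delta\,\tilde S|$.
- Counts are hypergeometric, so $\operatorname{Var}\gamma_A\le\mathbb E\gamma_A$ and $\Pr(\gamma_A\ge j)\le(\mathbb E\gamma_A)^j/j!$.

## 3 Proposed Methods

**The passive design.** Bisection shrinks a box around each signal, and a passive design cannot afford to measure every small box. For $d\ge2$, however, we can narrow one side while widening the others. The number of boxes then stays fixed, and each box serves many potential searches.

Put $\Lambda=\log_2(n/k)$. Given $\eta\in(0,1)$, put $\tau=\sqrt{2\log(\Lambda/\eta)}$ and $\theta(q)=(\sqrt{2\log q}+2\tau)^2$.

> **Algorithm 1: Shared Bisection**
>
> **Require:** $\eta$, an integer $h\ge1$, and $K=2^\kappa\in[k,n]$.
>
> 1. Choose $c_1,\dots,c_d$ as equal as possible with sum $\kappa$. Read all $K$ *home boxes* of this resolution with precision $\theta(K/k)$.
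> 2. For each axis $i$, consider consecutive terms $u<u'$ of $c_i,c_i+h,\dots,\ell$, where the last gap may be shorter. Read with precision $\theta(2^{u'-u})$ all boxes of resolution $u'$ on axis $i$ and $e_j\le c_j$ on the other axes. The $e_j$ are as equal as possible with sum $(\kappa-u')^+$.
> 3. Output one cell for each home box $Q$ whose reading exceeds $1-\tau/\sqrt{\theta(K/k)}$. To extend its coordinate $i$ from $u$ to $u'$ digits, compare the $2^{u'-u}$ boxes that extend the current digits and whose other sides contain those of $Q$. Keep the one with the largest reading.

**The active design.** To beat bisection, one measurement must carry information about many signals. We first measure overlapping boxes with random corners, and then let RSI remove the remaining uncertainty.

Let $b=2^\beta$ be the largest power of two such that

$$r:=b^{19}\le\min\{\sqrt L,\ \tfrac12\log_2s\}.\tag{1}$$

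If there is no such $b\ge\max\{2^{10},d\}$, we use plain bisection instead (Proposition 1c).

> **Algorithm 2: Corner Sampling with RSI**
>
> Put $\kappa=\lfloor\log_2k\rfloor$ and $g=\lceil\kappa/d\rceil+2r$.
>
> 1. For each axis $i$ and each $u=g,g+r,\dots$ with $u+r\le\min\{\ell,\kappa-\beta\}$, perform one *round*:
>    - Partition the space into dyadic *tiles* of resolution $u$ on axis $i$. The other resolutions are as equal as possible with sum $\kappa-\beta-r-u$.
>    - View each tile as a planar array. Its $2^r$ *columns* are given by the next $r$ digits of coordinate $i$. Its *rows* are given by the first $g$ digits of one other coordinate.
>    - For $t=0,\dots,r-1$, cut the columns into $2^t$ equal intervals $I$ and the rows into $2^{r-t}$ equal intervals $J$. The products $I\times J$ are the *blocks of level $t$*.
>    - For each block, draw $\lceil4b/\beta\rceil$ independent uniform rows $z\in J$. For each $z$, measure the part of the tile with column at most $\max I$ and row at most $z$.
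> 2. Continue with RSI: repeatedly measure the box of largest information gain under the current posterior. Output the Bayes estimate.

## 4 Theoretical Analysis

**Table 1: Sample complexities for $d\ge2$.** The symbol $\tilde\Theta$ hides powers of $L$.

| Design | Regions | Sample complexity | Source |
|---|---|---|---|
| active | boxes | $O(\frac n{\mu^2}\log(2k)+kL)$ | CASS |
| active | boxes, $d=2$ | $\Theta(\frac n{\mu^2}+k\log(2+\frac mk)+\frac{kL}{\mathcal C})$ | Theorem 2 |
| passive | unconstrained | $\ge(2-o(1))(1-\epsilon)\frac{nL}{\mu^2}$ | Proposition 1 |
| passive | boxes, noise-limited regime | $(2+o(1))(1-\epsilon)\frac{nL}{\mu^2}$ | Theorem 3 |
| passive | boxes | $\tilde\Theta(\frac n{\mu^2}+m+k)$ | Theorem 3 |
| passive | aspect ratio $\le\rho$ | $\tilde\Theta(\frac n{\mu^2}+\frac n{(\rho\mu^2)^{1-1/d}}+m+k)$ | Theorem 4 |

### 4.1 Baseline Results

The following bounds are versions of known results (Arias-Castro, Candès, and Davenport 2013; Malloy and Nowak 2014). The appendix proves them for our prior and risk. The *aspect ratio* of a box is its longest side divided by its shortest.

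**Proposition 1** (Baselines).

*(a) A passive design with risk at most $\epsilon$ needs $T\ge\frac{2n}{\mu^2}\big((1-\epsilon)L-\frac25\big)$, even with arbitrary unit sensing vectors.*

*(b) $T^{\rm act}\ge n/\mu^2$.*

*(c) Bisection attains risk $\epsilon$ with $O(n/\mu^2+kL)$ measurements, all of aspect ratio at most 2.*

### 4.2 Main Results

**Theorem 2** (Sample complexity of active search). *Let*

$$\mathcal C=\log\big(2+\min\{\log(1+s),\,L\}\big).$$

*For $d=2$ and all $n$, $k\le n/4$ and $\mu>0$,*

$$T^{\rm act}=\Theta\Big(\frac n{\mu^2}+k\log\Big(2+\frac mk\Big)+\frac{kL}{\mathcal C}\Big).\tag{2}$$

*For $d\ge3$, the upper bound in (2) holds, and the lower bound holds with $\log(2+L)$ in place of $\mathcal C$.*

Thus (2) is tight in every dimension $d\ge2$ whenever $s\le1/L$, or $\log s\ge L^c$ for a fixed $c>0$. The quantity $\mathcal C$ acts as a channel capacity. Where Shannon's formula grows like $\log s$, planar region sensing gives $\log\log s$.

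**Theorem 3** (Sample complexity of passive search). *In every dimension,*

$$\Omega\Big(\frac{nL}{\mu^2}+m+k\Big)\le T^{\rm pas}\le O\Big(\frac{nL}{\mu^2}+m+kL^3\Big).$$

*Suppose moreover that $L\to\infty$, $\ m=o(nL/\mu^2)$ and $\log(1/s)/\log L\to\infty$. Then*

$$T^{\rm pas}=(2+o(1))\,(1-\epsilon)\,\frac{n}{\mu^2}\log\frac nk,$$

*which is also the optimum over passive designs with arbitrary unit sensing vectors.*

For $k=n^a$ and $\mu^2=n^{a'}$ with $a<1$, these conditions say $a+a'<1$ and $a'\le1-1/d$.

**Theorem 4** (Regions of bounded aspect ratio). *Let $d\ge2$ and $\rho\ge2$, and allow only boxes of aspect ratio at most $\rho$. The passive sample complexity is $\Omega(F+k)$ and $O(FL+kL^3)$, where*

$$F=\frac n{\mu^2}+\frac n{(\rho\mu^2)^{1-1/d}}+m.$$

For example, let $\mu^2=\sqrt n$ and $k\le n^{1/4}$. Active search takes $\Theta(\sqrt n)$ measurements. Passive search takes $\Theta(n)$ on a line, $\tilde\Theta(n^{3/4})$ with nearly square planar boxes, and $\Theta(\sqrt n\log n)$ with arbitrary planar boxes.

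### 4.3 Proof Sketch

We outline Theorem 2. Recovery requires order $kL$ nats of information. For a small fraction of that amount, we can reveal the counts of all dyadic rectangles whose expected count is a large constant. A rectangle of area $\mu^2$ is then known except for $O(\log s)$ pieces along its boundary. Its count has $O(\log s)$ possible values and so carries $O(\log\log s)$ nats. Larger rectangles do no better, because of the noise.

For the upper bound, compare the truth with a competing configuration, and let $G$ be the difference of their cumulative counts. Orthogonality across scales shows that, in most blocks, the distribution of $G$ barely changes when we restrict to a thin slice of rows. If the two configurations disagree in such a block, this distribution must be nearly invariant under a shift by one. Hence $G$ is rarely zero there, and a random corner eliminates the competitor with probability at least $1-1/b$. A weighted union bound converts this into order $\log b$ nats per measurement.

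## 5 Discussions

The polynomial adaptivity gap in 1d arises because an interval has only two boundary points. In higher dimensions, the gap depends on how much boundary a region of volume $\mu^2$ can have.

The prior matters for passive search. Place the signals in random aligned cubes of side 2, each filled with one of its two checkerboard patterns at random, a configuration also used by Berendsohn and Kozma (2020). A box distinguishes the two patterns only if it cuts the cube along every axis, which it can do for at most $2^d$ cubes. Passive designs therefore need $\Omega(n)$ measurements on these supports.

Some gaps remain. For $d\ge3$ and intermediate SNR, our active bounds differ by a factor of up to $\log L$. The general passive bounds differ by powers of $L$. Algorithm 1 is explicit and efficient, but Algorithm 2 uses exact posteriors and has very large constants. It establishes a rate and is not a practical method.

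---

# Appendix

## A Theoretical Properties for Passive Sensing

### A.1 Lower Bounds

**Lemma A.1** (Required information). *Every method with risk at most $\epsilon$ has*

$$I(S;D)\ge k\big((1-\epsilon)L-\tfrac25\big)\ge kL/2.$$

*Proof.* We have $H(S)=\log\binom nk\ge kL$. Let $H_2$ be the binary entropy function, so that $H_2(p)\le p\log(e/p)$. Subadditivity over cells and concavity give

$$H(S\mid\hat S)\le kH_2(\epsilon)+(n-k)H_2\Big(\frac{\epsilon k}{n-k}\Big)\le\epsilon kL+2\epsilon k\log\frac e\epsilon .$$

Finally, $2\epsilon\log(e/\epsilon)\le2/5$ and $L\ge\log4$. □

*Proof of Proposition 1(a).* The covariance matrix of $\mathbf 1_S$ has norm at most $k/n$. A unit sensing vector therefore has signal variance at most $s$, and its measurement carries at most $s/2$ nats. Given $S$ and the design, passive measurements are independent, so $I(S;D)\le Ts/2$. Apply Lemma A.1. □

**Lemma A.2** (Boundary bound). *Let $a_1(A)$ be the first side length of $A$. If every allowed box satisfies $\min\{|A|,\mu^2\}/a_1(A)\le\sigma$, then a passive design needs $T>n/(8\sigma)$.*

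*Proof.* Fix a design with $T\le n/(8\sigma)$. Split the grid into $n/2$ pairs of cells adjacent along the first axis. For a pair $p$, let $w_p$ be the sum of $\min\{1,\mu^2/|A_t|\}$ over the measured boxes $A_t$ that contain exactly one cell of $p$.

A box $A$ splits at most $2|A|/a_1(A)$ pairs, so $\sum_pw_p\le2\sigma T\le n/4$. Hence at least $n/4$ pairs have $w_p<1$.

Such a pair holds exactly one signal with probability at least $k/n$. Condition on this event and on $S\setminus p$. The two remaining hypotheses are equally likely, and their mean vectors are at distance less than 1. Each of the two cells is then misclassified with probability at least $\Phi(-1/2)>0.3$, where $\Phi$ is the standard normal cdf. Thus $\mathbb E|S\Delta\hat S|\ge0.15k$, and the risk is at least $0.075>\epsilon$. □

### A.2 Analysis of Shared Bisection

**Lemma A.3.** *If $K\ge k\Lambda2^h/\eta$ or $K=n$, then Algorithm 1 has risk at most $6\eta$. Let $\Sigma$ be the sum of the precisions of its partitions. Then*

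$$T\le\frac n{\mu^2}\Sigma+(1+\Lambda)K+2dm,\qquad\sqrt\Sigma\le\sqrt{2L}+2\tau\sqrt{1+d+\Lambda/h}.$$

*Proof.* Step 2 uses $M\le\min\{\Lambda,\ d+\Lambda/h\}$ partitions. The one with resolution $u'$ on axis $i$ has $\max\{K,2^{u'}\}$ boxes. This gives the bound on $T$. The arguments $q$ of the precisions $\theta(q)$ have product $(K/k)(n/K)=n/k$, so the bound on $\Sigma$ follows from the triangle inequality in $\ell^2$.

Consider a reading of precision $\theta(q)$ and the threshold $1-\tau/\sqrt{\theta(q)}$. A box with one signal falls below the threshold with probability at most $e^{-\tau^2/2}=\eta/\Lambda$. An empty box exceeds it with probability at most $\eta/(q\Lambda)$.

Fix a signal. Its home box and all boxes compared along its correct decoding path have total volume at most $(1+\Lambda2^h)n/K$. Another signal lies in one of them with probability at most $2\eta$, and with probability zero if $K=n$. If none does, the signal is output unless some reading falls on the wrong side of its threshold. This has probability at most $(1+2M)\eta/\Lambda\le3\eta$.

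Finally, $(|\tilde S|-k)^+$ is at most the number of accepted empty home boxes, whose mean is at most $\eta k$. □

### A.3 The Proofs of Theorems 3 and 4

*Proof of Theorem 3.* The three terms of the lower bound come from Proposition 1(a), Lemma A.2 with $\sigma=m^{d-1}$, and Theorem 2. (For $d=1$, use $k\le m$ for the last term.)

For the upper bound, take $\eta=\epsilon/6$ and $h=\lceil\log_2\Lambda\rceil$. Let $K$ be the least power of two that is at least $k\Lambda2^h/\eta$, capped at $n$. Then $\Sigma=O(L)$ and $K=O(kL^2)$.

For the sharp constant, fix a small $\eta>0$, take $h=\lceil\frac12\log_2(1/s)\rceil$, and choose $K$ by the same rule. Since $h/\log L\to\infty$, we have $\Sigma\le(2+o(1))L$. Also

$$\Lambda K=O_\eta(kL^2/\sqrt s)=o(kL/s)=o(nL/\mu^2).$$

Now intersect every box with a slab that contains a fraction $1-\epsilon+6\eta+o(1)$ of the cells, and drop the boxes that become empty. The analysis is unchanged for signals in the slab, so the risk is at most $\epsilon$. The term $n\Sigma/\mu^2$ is multiplied by the slab's fraction. Let $\eta\to0$ and compare with Proposition 1(a). □

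*Proof of Theorem 4.* An allowed box has $|A|\le\rho^{d-1}a_1(A)^d$. Lemma A.2 therefore applies with $\sigma=(\rho\mu^2)^{1-1/d}$. The other terms of the lower bound come from Theorem 3.

For the upper bound, take $\eta=\epsilon/6$ and $h=\lceil\log_2\Lambda\rceil$. Let $K$ be the least power of two that is at least $k\Lambda2^h/\eta+m+n/\sigma$, capped at $n$. If $K=n$, only single cells are read and Lemma A.3 suffices.

Otherwise, every box of Algorithm 1 has volume $v=n/K\le\sigma$. By the balanced choice of resolutions, its longest side $w$ is at most $4v^{1/(d-1)}$.

Suppose that a side $I$ of this box is shorter than $w/\rho$. Write $I=(I\cup I')\setminus I'$, where $I'$ is an adjacent interval of length $\lceil w/\rho\rceil\le w/2$. There is room for $I'$ because $I$ lies in one half of the axis. Doing this for every short side expresses the box as a signed sum of at most $2^d$ boxes with all sides in $[w/\rho,w]$.

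Each of these boxes has volume at most $4w^d/\rho=O(\mu^2)$. Reading them with precision $2^d\theta$ simulates a reading of precision $\theta$ at cost $O(\theta)$. The total cost is $O((K+n/\mu^2)\Sigma)=O(FL+kL^3)$. □

## B Theoretical Properties for Active Sensing

### B.1 Baselines

*Proof of Proposition 1(b).* Write $S=S_0\cup\{j\}$, with $j$ uniform outside the $(k-1)$-set $S_0$. Then $\Pr(j\in\hat S)\ge0.95$. If the method is run on $S_0$ instead, this probability is at most $k/(n-k+1)\le1/3$.

Sensing vectors have unit norm. Hence the KL divergence of the run on $S_0$ from the run on $S$, averaged over $j$, is at most $\mu^2T/(2(n-k+1))$. Pinsker's inequality gives $0.6\le\sqrt{\mu^2T/(3n)}$. □

*Proof of Proposition 1(c).* Partition the grid into $K=\min\{n,2^{\lceil\log_2(4k/\epsilon)\rceil}\}$ nearly cubical dyadic boxes. In each, at step $j$, halve a longest side, read both halves with precision $4(j+\log(16/\epsilon))$, and keep the half with the larger reading. Read the final cell with precision $8\log(32/\epsilon^2)$, and accept it if the reading exceeds $1/2$.

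A signal shares its initial box with probability at most $\epsilon/4$. Otherwise it is lost with probability at most $\epsilon/4$. The expected number of accepted empty cells is at most $K\epsilon^2/32\le\epsilon k/4$. The cost is $O(KL+\frac n{\mu^2}\sum_jj2^{-j})$. □

### B.2 Maximum Information of a Box

Throughout this subsection, $d\ge2$.

**Lemma B.1** (Information given a summary). *Let $W$ be a function of $S$. Suppose that for every box $A$, $W$ determines an interval of length at most $U(1+\sqrt{|A|}/\mu)$ containing $\gamma_A$. Then every active design has $I(S;D\mid W)\le T\log(1+2U)$.*

*Proof.* Condition on $W$, the past data, and the next box $A$. If $|A|\le\mu^2$, then $\gamma_A$ has at most $1+2U$ possible values. Otherwise the mean of $y$ lies in an interval of length $2U$, so $y$ carries at most $\frac12\log(1+U^2)$ nats. Sum by the chain rule. □

**Lemma B.2** (A cheap summary). *There is such a $W$ with $H(W)\le kL/4$ and $U=O(L^{2d})$. For $d=2$, one may also take $U=O(1+\log^+s)$.*

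*Proof.* Let $C_0$ be a large integer. Put $\nu=C_0$ if $d=2$, and $\nu=\lceil C_0L^d\rceil$ otherwise. If $k<\nu$, take $W$ empty and $U=\nu$. Otherwise let $v\le n$ be the power of two in $(\nu n/2k,\ \nu n/k]$. Call a dyadic box *basic* if its volume is $v$. There are at most $(1+\log_2v)^{d-1}n/v$ basic boxes.

**Part 1: the summary.** For a basic box $R$, let $t_R$ be the least $t\ge0$ with the following property. Along every axis on which $R$ is longer than $2^t$, each of the $2^t$ equal slabs of $R$ holds fewer than $8\nu$ signals.

For every basic $R$, the summary $W$ records $\gamma_R$ and $t_R$. It also records the position of each signal within $R$, to $t_R$ digits per coordinate (or all digits, if there are fewer). We have

$$\Pr(t_R>t)\le d2^t\frac{(\nu2^{-t})^{8\nu}}{(8\nu)!}\le d\,2^{-t-8\nu}.$$

Thus $H(t_R)=O(1)$, and $\mathbb E[\gamma_Rt_R]=O(1)$ by Cauchy–Schwarz. Each record therefore has entropy $O(\log\nu)$, and

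$$H(W)=O\Big((L+\log\nu)^{d-1}\,\frac{k\log\nu}{\nu}\Big).$$

This is at most $kL/4$ when $C_0$ is large.

The summary determines the count of every dyadic box of volume at least $v$. Call a box a *fragment* if it lies inside a basic box. The summary determines the count of a fragment up to $16d\nu$, because the undecided signals lie in at most $2d$ of the slabs above. It remains to split each box into known boxes and few fragments.

**Part 2: any dimension.** Split each side of $A$ into maximal dyadic intervals, of which there are at most two of each length. Their products of volume at least $v$ are known. The other products are fragments, and there are at most $(2\log_2v)^d$ of them. Hence $U=O(\nu\log^dv)=O(L^{2d})$.

**Part 3: the plane.** Write $A=A_1\times A_2$, and split only $A_1$ into maximal dyadic intervals $I$.

- If $|I|\ge v$, then $I\times A_2$ is known.
- If $v/|A_2|\le|I|<v$, then $I\times A_2$ consists of basic boxes and at most two fragments. There are $O(1+\log^+(|A|/v))$ such intervals.
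- The remaining intervals form at most two runs, each of length less than $2v/|A_2|$. They give at most two boxes of area less than $2v$. Rounding their sides up to powers of two shows that each splits into $O(1)$ fragments.

Since $v\ge n/k$, we have $\log^+(|A|/v)\le\log^+s+2\sqrt{|A|}/\mu$. This gives the claim. □

**Lemma B.3** (Cost of the last digits). *If $m/k$ exceeds a large enough constant, then $T^{\rm act}=\Omega(k\log(m/k))$.*

*Proof.* Cut each axis into $K$ equal intervals, where $K\in[40dk,80dk)$ is a power of two. This produces cubes of volume $V=(m/K)^d$. Call a signal *lonely* if no other signal shares any of its $d$ intervals. The expected number of lonely signals is at least $39k/40$.

Let $W$ give the cubes of the lonely signals and the exact positions of all others. Given $W$, the lonely signals are independent and uniform in their cubes. A box cuts at most $2d$ of these cubes, so Lemma B.1 gives $I(S;D\mid W)\le T\log(1+4d)$.

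Given $W$ and $\hat S$, encode the lonely signal in a cube $Q$ as follows. State whether it lies in $\hat S$, and then give its index in $\hat S\cap Q$ or in $Q$. Since $\sum_Q\log(1+|\hat S\cap Q|)\le k$, we obtain $H(S\mid W,D)\le2k+\epsilon k\log V$. Hence $I(S;D\mid W)\ge0.9k\log V-2k$. □

### B.3 Minimum Information of Random Corners

This subsection concerns one tile. Let $b=2^\beta\ge2^{10}$ and $r=b^{19}$. The tile has $2^r$ columns, and its number of rows is a power of two that is at least $2^{2r}$. It has $B=r2^r$ blocks.

The tile contains labeled points whose rows are known. A *configuration* $x$ assigns a column to each point. Let $F_x(a,z)$ count the points with column at most $a$ and row at most $z$. For each block $I\times J$, Algorithm 2 asks for $F_x(\max I,z)$ at random rows $z\in J$.

**Words.** List the points of a block $R=I\times J$ by row, breaking ties by label. The *word* $w_R(x)$ records, in this order, which half of $I$ contains each point. By induction, the words of levels below $t$ determine the first $t$ digits of every point's column. They therefore determine the lengths of the words of level $t$, and all the words together determine $x$.

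**Good blocks.** Suppose $|I|\ge b^2$. Cut $I$ into $b^2$ equal *parts*. Cut $J$ into $b^3$ equal *strips*, and cut each strip into $b^2$ equal *slices*. The block is *good for $x$* if:

1. it contains at most $4b$ points, with at most one in each strip;
2. none of its points lies in the first or last slice of a strip;
3. none of its points lies in the first or last part of either half of $I$.

All other blocks, including those with $|I|<b^2$, are *bad for $x$*. Define

$$\operatorname{bad}(x)=\sum_{R\text{ bad for }x}\big(4b+|w_R(x)|\big).$$

**Lemma B.4** (Anti-concentration). *For any two configurations $x,x'$, there is a set of at most $B/b$ blocks, called* rough, *with the following property. If $R=I\times J$ is good for both configurations, is not rough, and has $w_R(x)\ne w_R(x')$, then for uniform $z\in J$,*

$$\Pr\big(F_x(\max I,z)=F_{x'}(\max I,z)\big)\le1/b .$$

*Proof.* Put $G=F_x-F_{x'}$. Let $P_{a,J}\in\ell^2(\mathbb Z)$ be the probability mass function of $G(a,z)$ for $z$ uniform in $J$.

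**Part 1: few blocks are rough.** Define

$$\psi(R)=\operatorname*{avg}_{a\in I}\ \operatorname*{avg}_{\text{slices }J'\subset J}\|P_{a,J'}-P_{a,J}\|_2^2,$$

where the slices are the $b^5$ equal subintervals of $J$. Call $R$ rough if $\psi(R)>b^{-17}$.

Let $\mathcal E_j\in[0,1]$ be the average of $\|P_{a,J}\|_2^2$ over all columns $a$ and over the $2^j$ equal row intervals $J$ of the tile. Since $P_{a,J}$ is the mean of the $P_{a,J'}$, the average of $\psi$ over level $t$ equals $\mathcal E_{r-t+5\beta}-\mathcal E_{r-t}$. These differences telescope over $t$, so $\sum_R\psi(R)\le5\beta2^r$. At most $5\beta b^{17}2^r\le B/b$ blocks are rough.

**Part 2: a disagreement forces shift invariance.** Let $R$ be as in the statement. Each strip holds at most one point of each configuration, and the words differ. Hence there are a half $I^\circ$ of $I$ and a strip $J^\circ$ such that the two counts on $I^\circ\times J^\circ$ differ by $\pm1$. Let $J^-$ and $J^+$ be the first and last slices of $J^\circ$.

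There are $b^2$ parts and $b^5$ slices, and $\psi(R)\le b^{-17}$. Every part therefore contains a column $a$ such that

$$\|P_{a,J'}-P_{a,J}\|_2\le\delta:=b^{-5}\quad\text{for every slice }J'.\tag{B.1}$$

Choose such columns $a^-$ and $a^+$ in the first and last parts of $I^\circ$.

By goodness, $G(a^+,z)-G(a^-,z)$ equals a constant $c$ for $z\in J^-$, and equals $c\pm1$ for $z\in J^+$. So $P_{a^+,J^-}$ is $P_{a^-,J^-}$ shifted by $c$, and $P_{a^+,J^+}$ is $P_{a^-,J^+}$ shifted by $c\pm1$.

Put $P=P_{a^-,J}$. By (B.1), the shifts of $P$ by $c$ and by $c\pm1$ are both within $2\delta$ of $P_{a^+,J}$. Therefore $|P(j+1)-P(j)|\le4\delta$ for every integer $j$.

**Part 3: conclusion.** If $p=\max_jP(j)$, then

$$1\ge\sum_{i\ge0}(p-4\delta i)^+\ge\frac{p^2}{8\delta}.$$

Each configuration has at most $4b$ points in $R$. Hence $G(\max I,z)-G(a^-,z)$ takes at most $8b+1$ values as $z$ ranges over $J$. It follows that

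$$\Pr\big(G(\max I,z)=0\big)\le(8b+1)\sqrt{8\delta}\le1/b .\qquad\square$$

**Lemma B.5** (Entropy left in a tile). *Let the rows and the configuration $x$ have any joint distribution, independent of the random queries. Given the rows, the queries and their exact answers, the entropy of $x$ is at most $5B+2\,\mathbb E\operatorname{bad}(x)$ bits.*

*Proof.* Fix the rows, $x$, and another configuration $x'$. Let $N$ be the number of blocks that satisfy the hypotheses of Lemma B.4. Each receives $\lceil4b/\beta\rceil$ independent queries. Hence $x'$ is consistent with all the answers with probability at most $2^{-4bN}$.

Consider a block whose two words differ. Either it is bad for $x'$, or $|w_R(x')|\le4b$. In the latter case, if it is good for $x'$, it is bad for $x$, rough, or counted in $N$. Therefore

$$\sum_{R:\,w_R(x')\ne w_R(x)}|w_R(x')|\le\operatorname{bad}(x')+\operatorname{bad}(x)+4B+4bN .$$

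Put $f_R(w)=1$ if $w=w_R(x)$, and $f_R(w)=2^{-|w|}$ otherwise. Then

$$2^{-\operatorname{bad}(x')}\Pr(x'\text{ is consistent})\le2^{\operatorname{bad}(x)+4B}\prod_Rf_R(w_R(x')).$$

The sum of $f_R$ over the words of any fixed length is at most 2. Word lengths are determined by earlier levels, so summing from the last level backward gives $\sum_{x'}\prod_Rf_R(w_R(x'))\le2^B$. Consequently,

$$Z=\sum_{x'\text{ consistent}}2^{-\operatorname{bad}(x')}\quad\text{satisfies}\quad\mathbb E[Z\mid x,\text{rows}]\le2^{\operatorname{bad}(x)+5B}.$$

The distribution $2^{-\operatorname{bad}(x')}/Z$ on consistent configurations is determined by the rows, queries and answers. By Gibbs' inequality, the conditional entropy is at most $\mathbb E[\operatorname{bad}(x)+\log_2Z]$ bits. Jensen's inequality completes the proof. □

### B.4 The Proof of Theorem 2

**Lemma B.6** (Corner sampling). *Let $d\ge2$, and suppose that (1) holds with $b\ge\max\{2^{10},d\}$. Step 1 of Algorithm 2 takes $O(kL/\beta)$ measurements, and its data satisfy*

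$$H(S\mid D)=O\big(kL/\beta+k\log(2+m/k)\big).$$

*Proof.* **Part 1: geometry.** Since $\ell\ge(\kappa+L)/d$ and $L\ge r^2$, we have $g\le\ell$. Since $u\ge\kappa/d$, a tile has resolution at most $\lceil\kappa/d\rceil=g-2r$ on every axis other than $i$. It therefore has at least $2^{2r}$ rows.

A tile has volume $n2^{\beta+r-\kappa}\le2^{2r}n/k\le\mu^2$. A block has mean count $kb2^{-\kappa}\in[b,2b)$. Each round has at most $kr/b$ blocks, and there are $O(L/r)$ rounds. This gives $O(kL/b)$ blocks and $O(kL/\beta)$ measurements in total.

**Part 2: bad blocks.** Consider a block with $|I|\ge b^2$ and count $\gamma$. Since $\operatorname{Var}\gamma\le2b$,

$$\Pr(\gamma>4b)\le\frac1{2b},\qquad\mathbb E[\gamma\mathbf 1_{\gamma>4b}]\le2.$$

Some strip holds two points with probability at most $2/b$. The forbidden slices and parts cover a fraction at most $6/b^2$ of the block, so they contain a point with probability at most $12/b$. The block thus contributes $O(1)$ to $\mathbb E\operatorname{bad}(x)$.

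The blocks with $|I|<b^2$ contribute at most $2\beta2^r\cdot6b\le B$ together. Hence $\mathbb E\operatorname{bad}(x)=O(B)$ in every tile.

**Part 3: chain rule.** Suppose first that the counts are observed exactly. Label the signals in order of their dyadic cubes of resolution $(g,\dots,g)$, breaking ties by any fixed rule. The first $g$ digits of all labeled coordinates are then determined by the counts in these cubes. Their entropy is at most $\log\binom{2^{gd}+k}{k}=O(kr)$.

Now reveal the further digits one round at a time. Before a round, the digits already revealed determine which signals lie in each tile, and their rows. By Lemma B.5 and Part 2, the next $r$ digits have conditional entropy $O(B)$ per tile. Over all rounds this sums to $O(kL/b)$.

After the last round, at most $\log_2^+(m/k)+2r$ digits of each coordinate remain. Since $r\le L/b$, the total entropy is $O(kL/b+k\log(2+m/k))$.

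**Part 4: noise.** Every measured box has volume at most $\mu^2$. Its count is therefore observed with Gaussian noise of variance at most 1. Rounding leaves an integer error of entropy $O(1)$. Replacing the exact counts by the observations thus adds $O(kL/\beta)$ to the conditional entropy. □

The last lemma uses Proposition 4 of Ma, Garnett, and Schneider (2017). It states that if $y=\lambda\gamma+\mathcal N(0,1)$ with $\gamma\in\{0,\dots,k\}$, then for every $c$,

$$I(\gamma;y)\ge\tfrac1{12}\min\{\Pr(\gamma\ge c),\Pr(\gamma<c)\}\min\{\lambda^2,9\}.\tag{B.2}$$

**Lemma B.7** (Finishing with RSI). *Let $s\ge1$. After any design with data $D_0$, RSI reaches risk $\epsilon$ within $1+600H(S\mid D_0)/\epsilon^2$ further measurements.*

*Proof.* Partition the grid into $K\in[k,2k)$ equal dyadic boxes $Q$, and halve each recursively down to single cells. Every box $A$ in this hierarchy has $\lambda=\mu/\sqrt{|A|}\ge1$.

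Given the current data $D$, let $\hat\gamma_A$ be a posterior mode of $\gamma_A$. Let $\zeta$ be the maximum of $\Pr(\gamma_A\ne\hat\gamma_A\mid D)$ over the hierarchy. Applying (B.2) on both sides of a median shows that some box has information gain at least $\zeta/24$.

Suppose $\zeta<1/3$. A box and its two halves then take their modal counts simultaneously with positive probability, so the modes are additive. The set $\tilde S$ of cells with mode 1 therefore has size $\sum_Q\hat\gamma_Q$. Also $(1-\zeta)|\tilde S|\le k$.

Using $|S\Delta\tilde S|=k-|\tilde S|+2|\tilde S\setminus S|$, we get

$$\mathbb E\big[|S\Delta\tilde S|\ \big|\ D\big]\le\sum_Q\mathbb E[\gamma_Q\mathbf 1_{\gamma_Q\ne\hat\gamma_Q}\mid D]+3\zeta k\le\Big(\zeta K\sum_Q\mathbb E[\gamma_Q^2\mid D]\Big)^{1/2}+3\zeta k .$$

The right side bounds $k$ times the posterior risk. It does so trivially when $\zeta\ge1/3$ as well.

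Since $\sum_Q\mathbb E\gamma_Q^2\le2k$, Cauchy–Schwarz shows that the risk is at most $5\sqrt{\mathbb E\zeta}$. As long as the risk exceeds $\epsilon$, each step thus gains at least $\epsilon^2/600$ nats in expectation. These gains sum to at most $H(S\mid D_0)$. □

*Proof of Theorem 2.* **Upper bound.** If (1) has a solution $b\ge\max\{2^{10},d\}$, then $s\ge1$ and the largest solution has $\beta=\Theta(\mathcal C)$. Lemmas B.6 and B.7 give the bound. Otherwise $\mathcal C=O(1)$, and Proposition 1(c) gives it.

**Lower bound.** Proposition 1(b) gives the term $n/\mu^2$. Lemmas A.1, B.1 and B.2 give

$$\frac{kL}2\le I(S;D)\le H(W)+I(S;D\mid W)\le\frac{kL}4+T\log(1+2U).$$

Here $\log(1+2U)=O(\log(2+L))$ in every dimension, and $\log(1+2U)=O(\mathcal C)$ when $d=2$. This gives the third term, and in particular $T=\Omega(k)$. The second term follows from $T=\Omega(k)$ when $m/k$ is bounded, and from Lemma B.3 otherwise. □
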